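\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\ALG}{\mathsf{ALG}}

\title{The Price of Min-Max Fairness in Grouped Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study grouped bandits, in which $N$ groups with overlapping action sets pool their observations. Blanchard and Goyal \cite{BG25} showed that, on every system of action sets, the regret of the worst group can be brought within logarithmic factors of its minimax value. We determine how far this guarantee can be extended to other objectives at the same time. To be within a factor $\alpha$ of the minimax worst-group regret and a factor $\beta$ of the minimax total regret, one needs $\alpha^3\beta=\Omega(\sqrt N)$, already with three arms. Conversely, up to logarithmic factors, every such pair is attainable on every system and at every horizon. More generally, ratios $\alpha_p$ for the $\ell_p$ norms of the groups' regrets can be guaranteed together exactly when $\alpha_q^3\alpha_p\ge N^{\min(1/p,1/2)-1/q}$ for all $p,q$, again up to logarithmic factors. Thus the objectives with $p\le2$ never conflict. The best ratio that can be guaranteed for all symmetric norms at once is $N^{1/8}$, up to the same factors.
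\end{abstract}

\section{Introduction}

In a \emph{grouped bandit} problem \cite{BF24}, several populations learn about a common set of arms. Each of them can use only some of the arms, and all observations are shared. A pull made by one group can therefore reduce the regret of another, and a planner has to decide who pays for exploration.

Blanchard and Goyal \cite{BG25} judge the planner by the largest regret of any group. Their algorithm \textsf{Col-UCB} is minimax optimal for this objective, up to logarithmic factors, on each system of feasible sets. It may ask many groups to pull arms that they know to be bad, in order to speed up the learning of a few others. The maximum does not record how many groups are made to pay in this way. The more traditional objective, total regret, does.

It is natural to try to strengthen their theorem, and ask for an algorithm that is near-minimax for the worst group and also for the population as a whole. Such algorithms exist when the feasible sets are all disjoint and when they are all equal. We show that they do not exist in general, and we find the best possible compromise.

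\paragraph{Our Contributions.}
Let $N$ be the number of groups. Measure the vector of their regrets in the $\ell_p$ norm, and let $\rho_p$ be the worst-case regret of an algorithm divided by the minimax regret, on the same set system and at the same horizon. We prove that, up to logarithmic factors, bounds $\rho_p\le\alpha_p$ can be guaranteed together on all set systems if and only if
\begin{equation}\label{eq:frontier}
\alpha_q^3\,\alpha_p\ \ge\ \kappa(p,q):=N^{\min(1/p,\,1/2)-1/q}\qquad\text{for all }p,q.
\end{equation}
Necessity comes from one system with three arms (Theorem~\ref{thm:lower}). Most of the work goes into showing that no system is worse (Theorem~\ref{thm:upper}). Ignoring logarithms, the consequences include the following.
\begin{itemize}
\item Min-max optimality can cost a factor $N^{1/2}$ in total regret. Optimal total regret can cost the worst group a factor $N^{1/6}$. Both exponents are sharp.
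\item There is a transition at $p=2$. The $\ell_p$ objective is always compatible with total regret if $p\le2$, and has price $N^{1/2-1/p}$ if $p>2$. At the transition, the minimax regret does not depend on how the feasible sets overlap (Proposition~\ref{prop:two}).
\item One algorithm is within $N^{1/8}$ of the minimax regret for every symmetric norm, and the exponent $1/8$ cannot be lowered (Theorem~\ref{thm:all}).
\end{itemize}
To prove these results, we characterize the minimax regret for an arbitrary monotone norm by a deterministic allocation problem (Theorems~\ref{thm:extract} and~\ref{thm:algo}). Our results are statistical, and we make no claim about running time.

\paragraph{Related works.}
The closest work is \cite{BG25}, which treats $p=\infty$. We use its model and its idea of scheduling exploration through a fractional allocation of pulls with estimated gaps as costs. The reward instances in our three-arm example are a special case of those in its minimax lower bound. The $T^{2/3}$ rate caused by costly observations is also familiar from feedback graphs \cite{ACDK15}.

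Total regret with heterogeneous arm sets is studied in \cite{BF24,YCH22}, where pooled UCB algorithms attain optimal instance-dependent rates. Baek and Farias \cite{BF24} also show that regret-optimal policies can be unfair. They bound the price of fairness, in the sense of \cite{BFT11}, of the Nash bargaining solution: it retains a fraction of order at least $1/\sqrt N$ of the largest possible reduction in total regret. That result concerns savings relative to separate learning, on a fixed instance as $T\to\infty$. We compare the worst-case regrets themselves, at finite horizons.

Approximating many norms with a single solution is a classical goal in scheduling. A constant ratio is possible for restricted assignment, but not for related or unrelated machines \cite{AERW04,GM06,CS19}. Our algorithm borrows three standard tools: phases of increasing accuracy, as in elimination methods \cite{EMM06}, shifted grids \cite{HM85}, and the rounding of Shmoys and Tardos \cite{ST93}.

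\paragraph{Outline.}
Section~\ref{sec:setup} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:sketch} explains why \eqref{eq:frontier} is sufficient, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Formal setup and preliminaries}\label{sec:setup}

A \emph{set system} consists of finite feasible sets $\A_1,\dots,\A_N$, each with at least two arms. Their union is $\A$. In each of $T\ge2$ rounds, every group $g\in[N]$ pulls an arm $a_g(t)\in\A_g$. Each pull yields an independent reward, which all groups see at the end of the round. As in \cite{BG25}, we fix one of two reward models: Bernoulli, or Gaussian with unit variance. An instance is a vector of means $\mu\in[0,1]^\A$. An algorithm chooses the pulls of all groups, may randomize, and knows the set system and $T$.

Write $\mu_g^\star=\max_{a\in\A_g}\mu_a$ and $\Delta_{g,a}=\mu^\star_g-\mu_a$. The regret of group $g$ after $\tau$ rounds is $\Reg_{g,\tau}=\sum_{t\le\tau}\Delta_{g,a_g(t)}$, and $\Reg_\tau\in\mathbb R^N$ is the vector of these regrets.

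A norm $\phi$ on $\mathbb R^N$ is \emph{monotone} if $\phi(u)\le\phi(v)$ whenever $|u|\le|v|$ coordinatewise. It is \emph{symmetric} if it is monotone and invariant under permutations of the coordinates. For a monotone norm, define the worst-case regret, the minimax regret and their ratio by
\[
W_\phi(\ALG)=\sup_\mu\E\,\phi(\Reg_T),\qquad
\R_\phi=\inf_{\ALG}W_\phi(\ALG),\qquad
\rho_\phi(\ALG)=\frac{W_\phi(\ALG)}{\R_\phi}.
\]
We use the subscript $p$ for the $\ell_p$ norm. Thus $\R_1$ is the minimax total regret, and $\R_\infty$ is the minimax collaborative regret of \cite{BG25}.

We write $\one_F$ for the indicator vector of $F\subseteq[N]$, and $\one=\one_{[N]}$. For a symmetric norm, $\phi[j]$ denotes $\phi(\one_F)$ with $|F|=j$, so that $\phi[0]=0$. We use the following elementary facts throughout (see Appendix~\ref{app:helper}). The last two are for symmetric norms.
\begin{itemize}
\item[(N1)] $\R_\phi\ge\phi(\one)/4$.
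\item[(N2)] $(j/k)\,\phi[k]\le\phi[j]\le\phi[k]$ for $1\le j\le k\le N$.
\item[(N3)] If $v\in[0,1]^N$ has coordinate sum at most $j\in[N]$, then $\phi(v)\le\phi[j]$.
\end{itemize}
The notation $X\lesssim Y$ means $X\le C\log^C(N|\A|T)\,Y$ for a universal constant $C$, and $X\approx Y$ means $X\lesssim Y\lesssim X$. Hidden factors never depend on the norms or on the target ratios.

\section{Main results}\label{sec:main}

\subsection{A lower bound with three arms}

The \emph{three-arm system} has $\A_1=\{1,2\}$ and $\A_g=\{1,2,3\}$ for $2\le g\le N$.

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $N\ge2$, $p,q\in[1,\infty]$ and $\alpha,\beta\ge1$ satisfy $\alpha^3\beta\le c\,\kappa(p,q)$. Then there is a horizon $T\in[N,N^2]$ at which no algorithm for the three-arm system has both $\rho_q\le\alpha$ and $\rho_p\le\beta$.
\end{theorem}

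The proof is in Appendix~\ref{app:lower}. Suppose that arm $3$ is clearly the best, while arms $1$ and $2$ are close. Then either group $1$ learns essentially alone, or the other groups lose order $T$ in total by helping it. The first choice is bad for large norm indices, and the second is bad for small ones.

Theorem~1 of \cite{BG25} states that \textsf{Col-UCB} has $\rho_\infty=O(\log^2T)$ when $N$ and $|\A|$ are polynomial in $T$. By Theorem~\ref{thm:lower}, every algorithm with that guarantee has $\rho_1=\Omega(\sqrt N/\log^6N)$ at some horizon on the three-arm system.

\subsection{Matching bounds on every set system}

With many arms and many groups in need of help, one might expect stronger conflicts, or conflicts that involve three or more norms. Neither changes the answer.

\begin{theorem}\label{thm:upper}
Let $P\subset[1,\infty]$ be finite, and let the numbers $\alpha_p\ge1$, $p\in P$, satisfy $\alpha_q^3\alpha_p\ge\kappa(p,q)$ for all $p,q\in P$. For every set system with $N$ groups and every $T\ge2$, there is one algorithm with $\rho_p\lesssim\alpha_p$ for all $p\in P$.
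\end{theorem}

For $P=\{1,\infty\}$, the best guarantees for $(\rho_\infty,\rho_1)$ are therefore
\[
\big(\alpha,\ \sqrt N/\alpha^3\big),\qquad 1\le\alpha\le N^{1/6},
\]
up to logarithmic factors. The two coordinates agree at $N^{1/8}$. This ratio is enough for a much larger class of objectives, which includes the average regret of the $j$ worst groups for every $j$.

\begin{theorem}\label{thm:all}
For every set system with $N$ groups and every $T\ge2$, there is one algorithm with $\rho_\phi\lesssim N^{1/8}$ for all symmetric norms $\phi$. On the three-arm system, at some horizon $T\le N^2$, every algorithm has $\max(\rho_1,\rho_\infty)=\Omega(N^{1/8})$.
\end{theorem}

This exponent is smaller than the analogy with scheduling suggests. Split a unit of work among one machine with unit cost and $N-1$ machines with cost $\sqrt N$. Every split loses a factor of order $\sqrt N$ in either the total load or the maximum load. Bandits differ because the groups that can sample an arm must also, on other instances, learn about it for themselves.

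The next result shows why $p=2$ is the critical index.

\begin{proposition}\label{prop:two}
If $T\ge\max_g|\A_g|$, then $\R_2\approx\sqrt{|\A|T}+\sqrt N$.
\end{proposition}

These three results are proved in Appendix~\ref{app:upper}.

\subsection{Algorithm description and bounds for general norms}\label{sec:static}

The upper bounds rest on a reduction to a deterministic problem. Let $L=\lceil\log_2T\rceil$. A \emph{configuration} is a triple $(z,\nu,\tau)$, consisting of an accuracy $z\in\{1,1/2,\dots,2^{1-L}\}$, a vector $\nu\in\{0,z,2z,\dots,1\}^\A$ and a duration $\tau\in[T]$. One should think of $\nu$ as a rounded estimate of the means. Set
\[
\Delta^\nu_{g,a}=\max_{b\in\A_g}\nu_b-\nu_a,\qquad B_g=\{a\in\A_g:\Delta^\nu_{g,a}=0\}.
\]
The arms in $B_g$ are the \emph{top arms} of $g$.

An \emph{allocation} is a family $x=(x_{g,a})$ of nonnegative reals with $x_{g,a}=0$ for $a\notin\A_g$. It describes how often each group pulls each arm. The number of pulls of arm $a$, the \emph{length} of $x$, and its \emph{cost} to group $g$ are
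\[
x(a)=\sum_g x_{g,a},\qquad \len(x)=\max_g\sum_a x_{g,a},\qquad c_g(x)=\sum_{a\in\A_g}x_{g,a}\Delta^\nu_{g,a}.
\]
The set of groups left \emph{unserved} at accuracy $\epsilon$ is
\[
F_\epsilon(x)=\{g:\ |B_g|\ge2\text{ and }x(a)<\epsilon^{-2}\text{ for some }a\in B_g\}.
\]
A group that is unserved at accuracy $z$ may lose $z$ in each round. We therefore define the vector
\[
\loss(x)=c(x)+z\tau\,\one_{F_z(x)}.
\]
Finally, let $\Gamma=2^{11}(\lceil\log_2|\A|\rceil+1)$. The following lower bound on the minimax regret holds on every set system.

\begin{theorem}\label{thm:extract}
For every monotone norm $\phi$, every configuration $(z,\nu,\tau)$ and every $\epsilon\in(0,z]$, there is an allocation $x$ with
\[
\len(x)\le\Gamma\tau,\qquad \phi(c(x))\le\Gamma\R_\phi,\qquad \epsilon\tau\,\phi(\one_{F_\epsilon(x)})<\Gamma\R_\phi.
\]
\end{theorem}

For the converse, fix $\lambda\ge1$ and a \emph{rule}, which assigns to each configuration an allocation $x^{z,\nu,\tau}$ of length at most $\lambda\tau$. Algorithm~\ref{alg} turns the rule into a policy, using the following estimates. Let $M=\lceil2\log(2|\A|LT)\rceil$. For each arm $a$, take the largest $l\in[L]$ such that $a$ has been pulled at least $M4^l$ times. The \emph{width} of $a$ is $w_a=2^{-l}$. Its estimate $\hat\mu_a$ is the average of its first $M4^l$ rewards, projected onto $[0,1]$, where simultaneous pulls are ordered by group index. If there is no such $l$, set $w_a=1$ and $\hat\mu_a=0$.

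\begin{algorithm}[ht]
\caption{The policy of a rule (stopped after $T$ rounds)}\label{alg}
\For{each epoch $e=0,\dots,L-1$}{
 Set $\tau=2^e$ and $D=D_e:=5(L-e)$\;
 \For{each phase $z=1,1/2,\dots,2^{1-L}$}{
  Record $\hat\mu$ and $w$, and use these values throughout the phase\;
  \For{each block $o=0,\dots,D-1$}{
   Set $\nu_a=z\lfloor(\hat\mu_a/z+o)/D\rfloor$ for all $a\in\A$\;
   In $4M\,x^{z,\nu,\tau}$, set to zero the entries of all arms with $w_a\ne z$\;
   Round the result to an integer allocation $X$ by Lemma~\ref{lem:round}\;
   Play $\lceil4M\lambda\tau\rceil$ rounds. Group $g$ makes $X_{g,a}$ scheduled pulls of each arm $a$, and in its other rounds pulls a maximizer of $\hat\mu_a+w_a$ over $\A_g$\;
  }
 }
}
\end{algorithm}

\begin{theorem}\label{thm:algo}
For every rule, Algorithm~\ref{alg} satisfies, for all monotone norms $\phi$ at once,
\[
W_\phi\ \lesssim\ \lambda\Big(\phi(\one)+\max_{(z,\nu,\tau)}\phi\big(\loss(x^{z,\nu,\tau})\big)\Big).
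\]
\end{theorem}

The proofs are in Appendices~\ref{app:extract} and~\ref{app:algo}. Together with (N1), the two theorems determine the minimax regret for every monotone norm:
\[
\R_\phi\ \approx\ \phi(\one)+\max_{(z,\nu,\tau)}\ \inf_{\len(x)\le\Gamma\tau}\phi(\loss(x)).
\]

\section{Proof sketch for Theorem~\ref{thm:upper}}\label{sec:sketch}

By Theorem~\ref{thm:algo}, it is enough to find, in each configuration, one allocation whose loss is small in all the norms. We explain the case $P=\{1,\infty\}$ with $\alpha_\infty=\alpha$, ignoring logarithms.

First let every group sample only its own top arms. This has zero cost, and the unserved groups turn out to contribute at most $\R_1$ to the total loss. If $z\tau\le\alpha\R_\infty$, their loss is also acceptable in $\ell_\infty$, and we are done.

Otherwise every group must be served. Apply Theorem~\ref{thm:extract} to $\ell_\infty$ at the finer accuracy $z/\alpha$, and divide the allocation by $\alpha^2$. All groups are then served at accuracy $z$, and each pays at most $\R_\infty/\alpha^2\le z\tau/\alpha^3$. This accounts for the cube in \eqref{eq:frontier}.

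It remains to compare the total payment with $\R_1$. Split the allocation into pieces, in each of which some number $J$ of groups share the work on a set $S$ of arms evenly. If $|S|<z^2\tau$, the piece is unnecessary, since each group has time to sample its own top arms in $S$. If $|S|\ge z^2\tau$, the piece shows that $J$ groups can be spread evenly over $|S|$ arms. This forces total regret at least $\sqrt{J|S|\tau}\ge z\tau\sqrt J$ on a \emph{different} instance, in which all arms are nearly tied. The total payment is at most $Jz\tau/\alpha^3$, and hence at most $(\sqrt N/\alpha^3)\R_1$.

For other norms, some groups may be left unserved. The general form of the argument is the following lemma, in which about $i-1$ groups are left unserved.

\begin{lemma}\label{lem:pieces}
Fix a configuration, a symmetric norm $\phi$, an integer $i\in[N]$ and $\sigma\ge1$ with $\sigma\Gamma\R_\phi\le z\tau\phi[i]$. There is an allocation $x$ with $\len(x)\lesssim\tau$ and $|F_z(x)|\lesssim i-1$ that is a sum of $Q\lesssim1$ allocations, called pieces, with the following property. For each piece $y$ with $c(y)\neq0$ there is an integer $J\in[i,N]$ such that every symmetric norm $\psi$ satisfies
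\begin{align}
\psi(c(y))&\lesssim\frac{\R_\phi}{\sigma^2}\cdot\frac{\psi[J]}{\phi[J]},\label{eq:cost}\\
\R_\psi&\gtrsim z\tau\sqrt i\cdot\min_{J\le j\le N}\frac{\psi[j]}{\sqrt j}.\label{eq:witness}
\end{align}
\end{lemma}

Theorems~\ref{thm:upper} and~\ref{thm:all} follow by choosing $\phi$, $i$ and $\sigma$ separately for each configuration.

\section{Conclusion}\label{sec:conclusion}

The min-max guarantee of \cite{BG25} cannot in general be combined with near-minimax total regret. Up to logarithmic factors, the inequalities \eqref{eq:frontier} describe all the $\ell_p$ guarantees that can hold together on every set system, and three arms suffice to force each of them. We have not tried to reduce the logarithmic factors. Our rules are also chosen using the minimax values themselves, and we leave open whether a polynomial-time algorithm can attain the whole frontier without knowing them.

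\appendix

\section{Proof of the lower bound with three arms}\label{app:lower}

In this appendix, $C$ denotes universal constants and no logarithms are hidden. We use the following guarantee for the algorithm MOSS \cite{AB09}, as stated in \cite[Theorem~9.1]{LS20}. On a $k$-armed bandit with $1$-subGaussian rewards and gaps $\Delta_a$, its expected regret over $T$ rounds is at most $39\sqrt{kT}+\sum_a\Delta_a$.

\begin{lemma}\label{lem:bench}
On the three-arm system with $T\ge N\ge2$, for all $p\ge1$ and $q\ge2$,
\[
\R_p\le C\sqrt T\max(1,N^{1/p-1/2}),\qquad \R_q\le C\,T^{2/3}N^{(1/q-1)/3}.
\]
\end{lemma}

\begin{proof}
Let groups $2,\dots,N$ always pull a common arm, so that $\|\Reg_T\|_p\le\Reg_{1,T}+N^{1/p}\Reg_{2,T}$. The average of their rewards in a round is $(N-1)^{-1/2}$-subGaussian. If they run MOSS on the rescaled averages, each has expected regret at most $39\sqrt{3T/(N-1)}+2\le C\sqrt{T/N}$. Letting group $1$ run MOSS alone proves the first bound.

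For the second, put $m_0=(T^2N^{-1-2/q})^{1/3}$ and $m=\lceil m_0\rceil$. Since $TN\ge N^{4/q}$, we have $m_0\ge\sqrt{T/N}\ge1$. Groups $2,\dots,N$ pull arm $1$ for $m$ rounds and arm $2$ for $m$ rounds, and then run MOSS as above. Group $1$ then commits to the arm with the larger empirical mean. If it commits to the wrong arm, the gap is at most the error in the estimate of $\mu_1-\mu_2$. Hence
\[
\E\,\Reg_{1,T}\le2m+T\sqrt{\frac{2}{(N-1)m}},\qquad \E\,\Reg_{2,T}\le 2m+C\sqrt{T/N}.
\]
These bounds are trivial if the horizon ends within the first $2m$ rounds. Thus $\R_q\le C(N^{1/q}m_0+T/\sqrt{Nm_0})$, and both terms in parentheses equal $T^{2/3}N^{(1/q-1)/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We will take $c<1$, so the hypothesis implies $q>2$. Fix $T\ge N$ and an algorithm, and consider $\mu=(1/2,1/2,1)$.

Suppose that groups $2,\dots,N$ together pull arm $1$ more than $T$ times in expectation. Their expected total regret is then at least $T/2$, and H\"older's inequality gives $W_p\ge N^{1/p-1}T/2$. Otherwise arm $1$ receives at most $2T$ pulls in expectation. Lemma~\ref{lem:test} with $\delta=1/(10\sqrt T)$ then gives an instance on which group $1$ has expected regret at least $\sqrt T/40$, so $W_q\ge\sqrt T/40$. By Lemma~\ref{lem:bench}, for a universal $c_1\in(0,1]$,
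\begin{equation}\label{eq:dichotomy}
\rho_p\ge c_1\sqrt T\,N^{\min(1/p,1/2)-1}\qquad\text{or}\qquad\rho_q^3\ge c_1\frac{N^{1-1/q}}{\sqrt T}.
\end{equation}

Set $c=c_1^2/4$ and $t=\beta N^{1-\min(1/p,1/2)}/c_1$, and let $T$ be the least integer greater than $t^2$. We have $t\ge\sqrt N$, and $\beta\le c\,\kappa(p,q)$ gives $2t\le N$. Hence $t<\sqrt T\le2t$ and $T\in[N,N^2]$. The first alternative in \eqref{eq:dichotomy} now gives $\rho_p>\beta$. The second gives $\rho_q^3\ge c_1^2\kappa(p,q)/(2\beta)>\alpha^3$.
\end{proof}

\section{Proof of the lower bound for general norms}\label{app:extract}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
Fix an algorithm with $W_\phi\le2\R_\phi$, and consider its first $\tau$ rounds. We run it against a sequence of priors. Each prior perturbs only the arms that were rarely pulled under all earlier priors, and does so with twice the previous probability.

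\paragraph{The priors.}
Let $H=\lceil\log_2|\A|\rceil$ and $S_H=\A$. For $h=H,H-1,\dots,0$, draw independent variables $\xi_a$ as follows. If $a\in S_h$, then $\xi_a$ equals $+1$ and $-1$ with probability $2^{-h-2}$ each, and equals $0$ otherwise. If $a\notin S_h$, then $\xi_a=0$. Use the instance
\[
\mu_a=\frac38+\frac{\nu_a}4+\frac{\epsilon\,\xi_a}{16}\ \in\ \Big[\frac14,\frac34\Big].
\]
Under this prior, let $x^h_{g,a}$ be the expected number of pulls of $a$ by $g$, and let $r^h=\E\,\Reg_\tau$. By convexity and monotonicity, $\phi(r^h)\le2\R_\phi$. Set $S_{h-1}=\{a\in S_h:x^h(a)<\epsilon^{-2}\}$.

We take $x=\sum_{h=0}^Hx^h$, which has length at most $(H+1)\tau$. If $\Delta^\nu_{g,a}>0$, then $\Delta^\nu_{g,a}\ge z\ge\epsilon$, so the true gap is at least $\Delta^\nu_{g,a}/4-\epsilon/8\ge\Delta^\nu_{g,a}/8$. Thus $c(x^h)\le8r^h$ coordinatewise, and $\phi(c(x))\le16(H+1)\R_\phi$.

\paragraph{Unserved groups have large regret.}
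Let $g\in F_\epsilon(x)$. Then $B_g\cap S_{-1}\neq\emptyset$, while $|B_g\cap S_H|\le2^H$. So some $h\in\{0,\dots,H\}$ satisfies
\[
|B_g\cap S_h|\le2^h\qquad\text{and}\qquad|B_g\cap S_{h-1}|>2^{h-1}.
\]
Work under the prior with this index. The event $\Omega_0$ that $\xi$ vanishes on $B_g$ has probability at least $1-2^h2^{-h-1}=1/2$. For $a\in B_g\cap S_{h-1}$, let $\Omega_a^\pm$ be the event that $\xi_a=\pm1$ and $\xi$ vanishes on $B_g\setminus\{a\}$. These events are pairwise disjoint, and each has probability at least $2^{-h-3}$.

Given $\Omega_0$, all arms of $B_g$ are optimal for $g$, there are at least two of them, and arm $a$ is pulled at most $2\epsilon^{-2}$ times in expectation. By independence, the law of $\mu$ given $\Omega_a^\pm$ is its law given $\Omega_0$, with $\mu_a$ shifted by $\pm\epsilon/16$. Lemma~\ref{lem:test} with $\delta=\epsilon/16$ gives
\[
\E[\Reg_{g,\tau}\mid\Omega_a^+]+\E[\Reg_{g,\tau}\mid\Omega_a^-]\ge\epsilon\tau/32.
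\]
Summing over $a$ yields $r^h_g\ge2^{h-1}2^{-h-3}\epsilon\tau/32=2^{-9}\epsilon\tau$.

We have shown that $\epsilon\tau\one_{F_\epsilon(x)}\le2^9\sum_hr^h$ coordinatewise. The norm of the right side is at most $2^{10}(H+1)\R_\phi<\Gamma\R_\phi$.
\end{proof}

\section{Proof of the regret bound for Algorithm~\ref{alg}}\label{app:algo}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
The algorithm is well defined. Indeed $\nu_a\le z(1/z+D-1)/D\le1$, and the scheduled pulls fit in their block by Lemma~\ref{lem:round}. The last epoch alone has at least $T$ rounds. We analyze the run through all epochs, which can only increase the regrets. Let $V$ be the maximum in the statement.

The successive rewards of each arm are independent and $1$-subGaussian. By a union bound over arms and over $l\in[L]$, with probability at least $1-2|\A|Le^{-M/2}\ge1-1/T$ we have $|\hat\mu_a-\mu_a|\le w_a$ for all arms at all times. The complementary event contributes at most $\phi(\one)$ to $\E\,\phi(\Reg_T)$. Assume from now on that the estimates are accurate in this sense.

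For $d\ge1$, call an arm $a\in\A_g$ \emph{$d$-unsettled} for $g$ if some other arm $b\in\A_g$ satisfies $\max(\Delta_{g,a},\Delta_{g,b})\le d\,w_a$. Let $u_g(d)$ be the largest width of such an arm, or $0$ if there is none. Widths never increase, so neither does $u_g(d)$. Let $v^e_g$ be the value of $u_g(D_e+2)$ at the start of epoch $e$.

\paragraph{Step 1: the regret of one pull.}
Consider a pull of a suboptimal arm $a$ by group $g$ in phase $z$ of epoch $e$, and let $b$ be optimal for $g$. Widths and estimates refer to the start of the phase.

If the pull is not a scheduled one, then $\hat\mu_a+w_a\ge\hat\mu_b+w_b\ge\mu_b$, so $\Delta_{g,a}\le2w_a$. Thus $a$ is $(D+2)$-unsettled, and $\Delta_{g,a}\le2v_g^e$.

If the pull is scheduled, then $w_a=z$, and we claim that
\begin{equation}\label{eq:onepull}
\Delta_{g,a}\le(D+2)v^e_g+4D\,\Delta^\nu_{g,a}.
\end{equation}
Let $\bar w=\max(w_a,w_b)\ge z$. If $\Delta_{g,a}\le(D+2)\bar w$, then the wider of $a$ and $b$ is $(D+2)$-unsettled. So $\bar w\le v_g^e$ and \eqref{eq:onepull} holds. Otherwise
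\[
\hat\mu_b-\hat\mu_a\ge\Delta_{g,a}-2\bar w\ge\max(Dz,\ \Delta_{g,a}/2).
\]
The definition of $\nu$ then gives $\nu_b-\nu_a\ge z$ and $\hat\mu_b-\hat\mu_a\le D(\nu_b-\nu_a+z)\le2D\Delta^\nu_{g,a}$. This proves \eqref{eq:onepull}.

By Lemma~\ref{lem:round}, the regret vector of a block is therefore at most
\begin{equation}\label{eq:block}
\lceil4M\lambda\tau\rceil(D+2)\,v^e+4D\big(4M\,c(x^{z,\nu,\tau})+\one\big).
\end{equation}

\paragraph{Step 2: progress in one phase.}
Let $d=D_e-3=D_{e+1}+2\ge2$. Suppose that $u_g(d)\le z$ at the start of phase $z$, and that $g\notin F_z(x^{z,\nu,\tau})$ in every block of the phase. We claim that $u_g(d)\le z/2$ at its end.

It suffices to consider an arm $a$ that is $d$-unsettled with width $z$ at the start of the phase, and to show that its width decreases. Take $b\ne a$ in $\A_g$ with $\max(\Delta_{g,a},\Delta_{g,b})\le dz$. Any $a'\in\A_g$ with $w_{a'}>z$ has $\Delta_{g,a'}>d\,w_{a'}$, since otherwise it would be $d$-unsettled, with $a$ as the other arm. It follows that $w_b\le z$, and that every arm of $\A_g$ has estimate at most $\mu_g^\star+z$. Hence $\hat\mu_a$, $\hat\mu_b$ and the largest estimate in $\A_g$ all lie in
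\[
[\mu_g^\star-(D-2)z,\ \mu_g^\star+z].
\]
Write this interval as $[sz,(s+D-1)z]$. Choose the block $o$ for which $D$ divides $\lfloor s\rfloor+o$. The map $t\mapsto\lfloor(t/z+o)/D\rfloor$ is constant on the interval, so in this block both $a$ and $b$ are top arms of $g$. Since $g$ is not unserved, $x^{z,\nu,\tau}(a)\ge z^{-2}$. Arm $a$ therefore receives at least $4Mz^{-2}$ pulls, and its width drops to at most $z/2$.

\paragraph{Step 3: summation.}
Each epoch starts with $u_g(d)\le1$. Apply Step 2 until the first phase in which $g$ is unserved in some block, if there is one. This gives
\[
v^{e+1}\le2^{-L}\one+\sum_{\text{blocks of epoch }e}z\,\one_{F_z(x^{z,\nu,\tau})}.
\]
An epoch has at most $5L^2$ blocks, so $2^e\phi(v^{e+1})\le\phi(\one)+5L^2V$. Since also $v^0\le\one$, we get $2^e\phi(v^e)\lesssim\phi(\one)+V$ for all $e$. The norm of \eqref{eq:block} is thus $\lesssim\lambda(\phi(\one)+V)$. Summing over at most $5L^3$ blocks completes the proof.
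\end{proof}

\section{Proofs of the matching bounds}\label{app:upper}

\subsection{Evenly spread allocations force regret}

The \emph{mass} of an allocation is the sum of its entries.

\begin{lemma}\label{lem:spread}
Let $\tau\in[T]$ and $n\ge1$. Suppose that an allocation $y$ has mass $Y>0$, length at most $\tau$, and $y(a)\le n$ for every arm. Then every symmetric norm $\psi$ satisfies
\[
\sqrt{\frac{\tau Y}{n}}\cdot\min_{j\in[N],\ j\ge Y/\tau}\frac{\psi[j]}{\sqrt j}\ \lesssim\ \log\Big(\frac{2N\tau}{Y}\Big)\,\R_\psi.
\]
\end{lemma}

\begin{proof}
Let $m(t)\le N\tau$ be the largest mass of an allocation of length at most $\tau$ that gives each arm at most $t$ pulls. Put $K=2+\log_{3/2}(N\tau/Y)$ and $\gamma=1/(2K)\le1/4$. Let $n'$ be the first of $n,2n,4n,\dots$ with
\[
m(2n')\le2(1-\gamma)\,m(n').
\]
Each earlier doubling multiplies $m$ by more than $2(1-\gamma)\ge3/2$, so there are at most $K$ of them. Thus $Y'=m(n')$ satisfies $Y'\ge Y$ and $Y'/n'\ge(1-\gamma)^KY/n\ge Y/(2n)$.

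Apply Theorem~\ref{thm:extract} to $\psi$, the configuration $(1,0,\tau)$ and $\epsilon=(2\Gamma n')^{-1/2}$. Here $B_g=\A_g$ for every $g$. Let $x$ be the resulting allocation, $F=F_\epsilon(x)$ and $U=\bigcup_{g\notin F}\A_g$. The allocation $x/\Gamma$ has length at most $\tau$ and gives every arm of $U$ at least $2n'$ pulls. Discarding the excess shows that $2n'|U|\le m(2n')$, so $n'|U|\le(1-\gamma)Y'$.

In an allocation attaining $m(n')$, the groups outside $F$ contribute mass at most $n'|U|$. Therefore $|F|\tau\ge\gamma Y'$. Let $j=\lceil Y'/\tau\rceil$, which lies between $Y/\tau$ and $N$. Since $F$ is nonempty, $|F|\ge\gamma j/2$. By Theorem~\ref{thm:extract}, (N2) and $\tau\ge Y'/j$,
\[
\Gamma\R_\psi\ge\frac{\tau\,\psi[|F|]}{\sqrt{2\Gamma n'}}\ge\frac{\gamma}{2\sqrt{2\Gamma}}\sqrt{\frac{\tau Y'}{n'}}\,\frac{\psi[j]}{\sqrt j}.
\]
The claim follows from $Y'/n'\ge Y/(2n)$.
\end{proof}

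\subsection{Allocations of zero cost}

\begin{lemma}\label{lem:free}
Fix a configuration and $S\subseteq\A$. There is an allocation $f^S$ of zero cost and length at most $\tau$ for which the set
\[
E=\{g:\ f^S(a)<z^{-2}\text{ for some }a\in B_g\cap S\}
\]
satisfies $|E|\le|S|/(z^2\tau)$, and $z\tau\|\one_E\|_p\lesssim\R_p$ for all $p\in[1,2]$.
\end{lemma}

\begin{proof}
Consider the allocations of length at most $\tau$ that use only pairs $(g,a)$ with $a\in B_g\cap S$ and give each arm at most $z^{-2}$ pulls. Let $f^S$ have the largest mass among them. Each group in $E$ makes exactly $\tau$ pulls, since otherwise the mass could be increased. The pulls of these groups form an allocation of mass $|E|\tau\le|S|z^{-2}$. If $E\ne\emptyset$, apply Lemma~\ref{lem:spread} to it with $n=z^{-2}$. Since $j^{1/p-1/2}$ is nondecreasing in $j$, we get $\R_p\gtrsim z\tau\sqrt{|E|}\,|E|^{1/p-1/2}$.
\end{proof}

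For $S=\A$, note that $F_z(f^\A)\subseteq E$.

\begin{proof}[Proof of Proposition~\ref{prop:two}]
By Lemma~\ref{lem:free}, $\|\loss(f^\A)\|_2\le z\tau\sqrt{|\A|/(z^2\tau)}\le\sqrt{|\A|T}$ in every configuration. Theorem~\ref{thm:algo} gives the upper bound. For the lower bound, assign one pull of each arm to a group that can use it. This allocation has length at most $T$. Apply Lemma~\ref{lem:spread} with $\tau=T$, $n=1$ and $Y=|\A|$, and use (N1) for the term $\sqrt N$.
\end{proof}

\subsection{Splitting an allocation into pieces}

\begin{proof}[Proof of Lemma~\ref{lem:pieces}]
Apply Theorem~\ref{thm:extract} with $\epsilon=z/\sigma$, and divide the allocation by $\sigma^2$. The result $\bar x$ satisfies
\[
\len(\bar x)\le\Gamma\tau,\qquad\phi(c(\bar x))\le\frac{\Gamma\R_\phi}{\sigma^2},\qquad\phi[|F_z(\bar x)|]<\frac{\sigma\Gamma\R_\phi}{z\tau}\le\phi[i].
\]
In particular $|F_z(\bar x)|\le i-1$. Let $S^\star=\{a:\bar x(a)\ge z^{-2}\}$.

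\paragraph{Construction.}
Ignore the entries of $\bar x$ that are smaller than $1/(2N)$. Each arm of $S^\star$ keeps at least $z^{-2}/2$ pulls. Give each remaining entry $(g,a)$ a \emph{type}. The type is $0$ if $\Delta^\nu_{g,a}=0$. Otherwise it is the pair $(d,s)$ of integer powers of two such that
\begin{itemize}
\item $\Delta^\nu_{g,a}\in[d,2d)$, and
\item the remaining entries of group $g$ with gap in $[d,2d)$ have their sum in $[s,2s)$.
\end{itemize}
Since $z\le d\le1$ and $1/(4N)\le s\le\Gamma\tau$, the number $Q$ of possible types satisfies $Q\lesssim1$. Assign each arm of $S^\star$ to one type from which it receives at least $z^{-2}/(2Q)$ pulls.

Fix a type, and let $S$ be the set of arms assigned to it. Define its piece $y$ as follows.
\begin{itemize}
\item If $|S|<iz^2\tau$, take $y=f^S$ from Lemma~\ref{lem:free}. The corresponding set $E$ has at most $i-1$ groups.
\item Otherwise take the entries of this type on the arms of $S$, and rescale them arm by arm so that $y(a)=z^{-2}$ for all $a\in S$. Each scaling factor is at most $2Q$.
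\end{itemize}
Let $x$ be the sum of the pieces. Then $\len(x)\lesssim\tau$. A group in $F_z(x)$ belongs to $F_z(\bar x)$ or to one of the sets $E$, so $|F_z(x)|\le(Q+1)(i-1)$.

\paragraph{Proof of \eqref{eq:cost}.}
Let $y$ be a piece with $c(y)\ne0$. It has a type $(d,s)$, and $|S|\ge iz^2\tau$. Write its mass $|S|z^{-2}$ as $J_0s$. Let $k\le N$ be the number of groups with an entry of this type in $\bar x$. In $y$, each of them makes at most $4Qs$ pulls, and other groups make none. Therefore
\[
i/\Gamma\le i\tau/s\le J_0\le4Qk.
\]
The integer $J=\min(N,\max(i,\lceil J_0\rceil))$ thus satisfies $J\in[i,N]$, $J\approx J_0$ and $J\lesssim k$.

Each of the $k$ groups has $c_g(\bar x)\ge sd$. By (N2), $sd\,\phi[J]\lesssim sd\,\phi[k]\lesssim\R_\phi/\sigma^2$. On the other hand, the coordinates of $c(y)$ are at most $8Qsd$, and their sum is at most $2J_0sd$. By (N3), $\psi(c(y))\lesssim sd\,\psi[J]$. These two bounds give \eqref{eq:cost}.

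\paragraph{Proof of \eqref{eq:witness}.}
The allocation $\tau y/(4Qs)$ has length at most $\tau$ and mass $Y=J_0\tau/(4Q)$. It gives each arm at most $n=\Gamma\tau/(sz^2)$ pulls, and $n\ge1$. Moreover,
\[
\frac Yn=\frac{|S|}{4Q\Gamma}\gtrsim iz^2\tau\qquad\text{and}\qquad\frac Y\tau\approx J.
\]
In particular $\log(2N\tau/Y)\lesssim1$. Lemma~\ref{lem:spread} gives \eqref{eq:witness}, except that the minimum is over $j\ge Y/\tau$. For $Y/\tau\le j\le J$, (N2) gives $\psi[j]/\sqrt j\ge\sqrt{j/J}\,\psi[J]/\sqrt J\gtrsim\psi[J]/\sqrt J$. So the minimum may be restricted to $j\ge J$.
\end{proof}

\subsection{Choosing the rule}

In both proofs below we fix a configuration, write $\zeta=z\tau$ and $\bar\R_\phi=\Gamma\R_\phi$, and construct an allocation of length $\lesssim\tau$ whose loss meets all the targets. Theorem~\ref{thm:algo} and (N1) then give the stated ratios.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
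We need $\|\loss(x)\|_p\lesssim\alpha_p\R_p$ for all $p\in P$. Let $P_+=P\cap(2,\infty]$. If $\zeta N^{1/p}\le\alpha_p\bar\R_p$ for all $p\in P_+$, then $x=f^\A$ works by Lemma~\ref{lem:free}.

Otherwise let $i\in[N]$ be least such that $\zeta i^{1/p}>\alpha_p\bar\R_p$ for some $p\in P_+$. Define
\[
\theta=\min_{p\in P_+}\frac{\alpha_p\bar\R_p}{i^{1/p}}<\zeta,\qquad\sigma_p=\frac{\theta\,i^{1/p}}{\bar\R_p}\quad(p\in P_+).
\]
Then $\sigma_p\le\alpha_p$ for all $p\in P_+$, with equality at some $q\in P_+$. Among the indices $p\in P_+$ with $\sigma_p\ge1$, let $r$ maximize $\sigma_p^3N^{1/p}$, and call the maximum $K$. Since $q$ is one of these indices, the hypothesis gives
\begin{equation}\label{eq:K}
\frac{N^{\min(1/p,1/2)}}{K}\le\frac{\kappa(p,q)}{\alpha_q^3}\le\alpha_p\qquad\text{for all }p\in P.
\end{equation}
Apply Lemma~\ref{lem:pieces} with the $\ell_r$ norm, this $i$, and $\sigma=\sigma_r$. Its hypothesis holds because $\sigma_r\bar\R_r=\theta i^{1/r}\le\zeta i^{1/r}$. Let $x$ be the resulting allocation plus $f^\A$.

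\paragraph{Unserved groups.}
Adding pulls can only shrink the set of unserved groups. For $p\le2$, Lemma~\ref{lem:free} therefore gives $\zeta\|\one_{F_z(x)}\|_p\lesssim\R_p$. For $p\in P_+$, the bound $|F_z(x)|\lesssim i-1$ and the minimality of $i$ give $\zeta\|\one_{F_z(x)}\|_p\lesssim\alpha_p\R_p$. If $i=1$, the set is empty.

\paragraph{Costs.}
It suffices to treat one piece $y$ with nonzero cost. By \eqref{eq:cost} and $\bar\R_r=\theta i^{1/r}/\sigma_r$,
\[
\|c(y)\|_p\ \lesssim\ Z_p:=\frac{\theta\,i^{1/p}}{\sigma_r^3}\Big(\frac Ji\Big)^{1/p-1/r}.
\]
Recall that $1\le J/i\le N$. There are three cases for $p\in P$.
\begin{itemize}
\item If $p\ge r$, then $Z_p\le\theta i^{1/p}\le\alpha_p\bar\R_p$.
\item If $2<p<r$, then $Z_p\le\bar\R_p\,\sigma_pN^{1/p}/K$. When $\sigma_p\ge1$, this is at most $\bar\R_p$, because $K\ge\sigma_p^3N^{1/p}$. When $\sigma_p<1$, it is at most $\alpha_p\bar\R_p$ by \eqref{eq:K}.
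\item If $p\le2$, then \eqref{eq:witness} reads $\R_p\gtrsim\zeta i^{1/p}(J/i)^{1/p-1/2}$. Using $\theta<\zeta$, $r>2$ and \eqref{eq:K},
\[
\frac{Z_p}{\R_p}\lesssim\frac{(J/i)^{1/2-1/r}}{\sigma_r^3}\le\frac{\sqrt N}{K}\le\alpha_p.
\]
\end{itemize}
In every case $\|c(y)\|_p\lesssim\alpha_p\R_p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $\alpha=N^{1/8}$. If $\zeta\phi[N]\le\alpha\bar\R_\phi$ for every symmetric norm $\phi$, the zero allocation works. Otherwise let $i$ be least such that $\zeta\phi[i]>\alpha\bar\R_\phi$ for some symmetric $\phi$. Let $x$ be given by Lemma~\ref{lem:pieces} for this $\phi$, this $i$, and $\sigma=\alpha$.

Fix any symmetric norm $\psi$. By (N2) and the minimality of $i$,
\[
\zeta\,\psi(\one_{F_z(x)})\lesssim\zeta\,\psi[i-1]\le\alpha\bar\R_\psi.
\]
For a piece $y$ with nonzero cost, \eqref{eq:cost} and $\phi[J]\ge\phi[i]$ give $\psi(c(y))\lesssim\zeta\psi[J]/\alpha^3$. Also, \eqref{eq:witness} gives $\R_\psi\gtrsim\zeta\psi[J]/\sqrt N$. Hence $\psi(c(y))\lesssim(\sqrt N/\alpha^3)\R_\psi=\alpha\R_\psi$. Summing over pieces, $\psi(\loss(x))\lesssim\alpha\R_\psi$.

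For the lower bound, apply Theorem~\ref{thm:lower} with $p=1$, $q=\infty$ and both ratios equal to $(c\sqrt N)^{1/4}$. If this number is below $1$, the claim holds because every ratio is at least $1$.
\end{proof}

\section{Helper results}\label{app:helper}

\subsection{Facts about norms}

For (N1), draw the means independently and uniformly from $\{0,1\}$. With probability at least $1/4$, the first arm pulled by a given group has mean $0$ while another of its arms has mean $1$. So $\E\,\Reg_T\ge\one/4$ coordinatewise, and (N1) follows by convexity.

For (N2), the upper bound is monotonicity. The lower bound holds because $(j/k)\one_{[k]}$ is the average of the indicator vectors of the $j$-element subsets of $[k]$.

For (N3), the vertices of the polytope $\{v\in[0,1]^N:\sum_gv_g\le j\}$ are indicator vectors of sets with at most $j$ elements.

\subsection{A testing bound}

The following is the usual change-of-measure argument; see \cite[Chapter~15]{LS20}.

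\begin{lemma}\label{lem:test}
Fix an algorithm, a group $g$, an arm $a\in\A_g$, $\tau\in[T]$ and $\delta>0$. Let $\mu$ be a possibly random instance in which, almost surely, $\mu_a\pm\delta\in[1/4,3/4]$, and both $a$ and some other arm are optimal for $g$. Obtain $\mu^\pm$ by shifting $\mu_a$ by $\pm\delta$. Suppose that under $\mu$, the expected number of pulls of $a$ by all groups in the first $\tau$ rounds is at most $1/(50\delta^2)$. Then
\[
\E_{\mu^+}\Reg_{g,\tau}+\E_{\mu^-}\Reg_{g,\tau}\ge\delta\tau/2,
\]
where all expectations include the randomness of $\mu$.
\end{lemma}

\begin{proof}
In both reward models, the Kullback--Leibler divergence from the law with mean $\mu_a$ to the law with mean $\mu_a\pm\delta$ is at most $16\delta^2/3$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the joint laws of $\mu$ and the first $\tau$ rounds, when rewards follow $\mu$ and $\mu^\pm$ respectively. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le16/150<1/8$. By Pinsker's inequality, each of $\mathbb P_\pm$ is within $1/4$ of $\mathbb P_0$ in total variation.

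Let $n\in[0,\tau]$ count the pulls of $a$ by $g$. Then $\E_{\mu^+}n-\E_{\mu^-}n\le\tau/2$. The regret of $g$ is at least $\delta(\tau-n)$ under $\mu^+$ and at least $\delta n$ under $\mu^-$. Adding the two expectations proves the lemma.
\end{proof}

\subsection{Rounding}

The last lemma is a version of the rounding in \cite{ST93}.

\begin{lemma}\label{lem:round}
Fix a configuration and an allocation $y$. There is an integer allocation $X$ that vanishes wherever $y$ does and satisfies $X(a)\ge\lfloor y(a)\rfloor$ for all $a$, $\len(X)\le\lceil\len(y)\rceil$, and $c(X)\le c(y)+\one$.
\end{lemma}

\begin{proof}
List the arms of each group $g$ as $a_1,\dots,a_k$, in order of nonincreasing gap $d_j=\Delta^\nu_{g,a_j}$, and put $d_{k+1}=0$. Build a network with a path from the source through nodes $(g,k),\dots,(g,1)$ for each group, an edge from $(g,j)$ to $a_j$, and an edge from each arm to the sink. The allocation $y$ defines a flow. The edge into $(g,j)$ carries $\sum_{l\le j}y_{g,a_l}$, the edge from $(g,j)$ to $a_j$ carries $y_{g,a_j}$, and the edge from $a$ to the sink carries $y(a)$.

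By the integrality of network flows, there is an integer flow in which each of these values is rounded up or down. Let $X$ be the corresponding allocation. All claims except the one on costs are immediate. For that one, $c_g(y)=\sum_j(d_j-d_{j+1})\sum_{l\le j}y_{g,a_l}$. Each inner sum grows by at most $1$, so the cost grows by at most $d_1\le1$.
\end{proof}

\end{document}
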